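# Near-optimal meeting times for Gaussian blocked Gibbs samplers via joint reflection couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long two coupled copies of a blocked Gibbs sampler (BGS) take to meet, which governs the cost of unbiased Markov chain Monte Carlo. For Gaussian targets and reversible scans, Ceriani, Pandolfi and Zanella bounded the expected meeting time by the relaxation time multiplied by logarithms of the initial distance, the number of blocks $K$ and the condition number. We remove the last two terms, and the tuning parameter of their scheme, by reflecting the noise of a whole sweep at once. For reversible scans the resulting tail probabilities are exactly minimax. Moreover, from every pair of starting points the meeting time is within a factor 2, in stochastic order, of the best achievable by any coupling. For the non-reversible forward scan the same holds with factor $2K^2$. We also sharpen the bound for the original scheme, extend it to every deterministic scan with exponential tails, and show that no coupling acting block by block can avoid the $\log K$ term. Finally, the one-step blockwise coupling is near-optimal for two blocks, but can take time exponential in $K$.

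## 1 Introduction

Unbiased Markov chain Monte Carlo (UMCMC) removes the initialization bias of a sampler by running two coupled copies until they coincide (Glynn and Rhee, 2014; Jacob et al., 2020). Its cost is driven by the meeting time $T$. The coupling inequality bounds $T$ from below in terms of the convergence of a single chain, and one would like an implementable coupling that comes close to this limit.

Blocked Gibbs samplers are a natural test case, since they attain linear cost in several high-dimensional hierarchical models (Papaspiliopoulos et al., 2020, 2023). Ceriani, Pandolfi and Zanella (2024), henceforth CPZ, analysed a two-step coupling of Gaussian BGSs and showed that $\mathbb E[T]$ exceeds the relaxation time by at most logarithmic factors.

In this work we replace the comparison with the relaxation time by a comparison with the optimal coupling, valid for each pair of starting points and each quantile of $T$. For the forward and forward-backward scans, the coupling that achieves this needs only one extra block-triangular matrix-vector product per sweep. We then determine what blockwise couplings, including that of CPZ, can and cannot achieve.

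Section 2 states the existing bound and reviews the literature, and Section 3 defines the kernels and couplings. The main results are in Section 4. Section 5 treats blockwise couplings and Section 6 applies the results to crossed random effects. All proofs are in the appendix.

## 2 Motivation and objectives

### 2.1 The existing bound

Let the target be $N(\mu,\Sigma)$, split into $K$ blocks, and let $B$ be the autoregressive matrix of a reversible BGS. For a suitable threshold, Theorem 1 of CPZ states that their coupling satisfies

$$
\mathbb E[T\mid X^0,Y^0]\le 3+\frac{4+\log\|X^0-Y^0\|+3\log K+6\log\kappa(\Sigma)}{-\log\rho(B)}. \tag{1}
$$

Their Theorem 2 gives tails of order $\exp(-ct/\log t)$. For non-reversible scans, their Theorem 3 involves a further quantity for which no general bound is given. They leave open both lower bounds on $\mathbb E[T]$ and the analysis of one-step couplings.

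Our objective is the sharp form of (1), together with answers to these questions. As in (1), the target is Gaussian throughout.

### 2.2 Related literature

The discrete reflection coupling goes back to Bubley et al. (1998); see also Eberle and Majka (2019). Durmus and Moulines (2019) used it to derive error-function bounds for autoregressions with isotropic noise, and Douc et al. (2022) studied its meeting time for the scalar AR(1) chain. Parts (i) and (ii) of our Lemma 2 are the linear, anisotropic version of such computations, and we do not claim their method as new. Maximal couplings of the whole BGS kernel are mentioned in Section 3.4.1 of CPZ and, as we recall, formed the second step of the scheme in the first arXiv version of that paper. Our contribution for this coupling is the comparison with the optimal one.

Optimal couplings exist in great generality (Griffeath, 1975; Goldstein, 1979), but are rarely Markovian (Banerjee and Kendall, 2017). Even for Gaussian processes, Markovian couplings can be strictly slower than the total variation distance (Banerjee and Kendall, 2016; Bou-Rabee et al., 2026).

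Papp and Power (2026) bound the cost and variance of UMCMC under contractivity assumptions, and treat coordinatewise maximal couplings of Gaussian Gibbs samplers with diagonally dominant precision. Theorem 5(b) below shows that such couplings can fail when the target is merely well conditioned. The mechanism is known in physics as damage spreading (Bernard et al., 2010).

## 3 Background on couplings and BGSs

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_Q=(v^\top Qv)^{1/2}$, and use the same symbols for the induced matrix norms. The spectral radius is $\rho(\cdot)$ and the condition number is $\kappa(\cdot)$. For random variables, $S\preceq S'$ means $\Pr(S>t)\le\Pr(S'>t)$ for all $t$. With $Z\sim N(0,1)$, let

$$\psi(a)=\Pr(2|Z|<a)=\operatorname{erf}(a/\sqrt8),\qquad a\ge0 .$$

The total variation distance between $N(m,S)$ and $N(m',S)$ equals $\psi(\|S^{-1/2}(m-m')\|)$. Concavity of $\psi$ and of $\log(1-\psi)$ gives

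$$
0.38\min(a,1)\le\psi(a)\le a/\sqrt{2\pi},\qquad 1-\psi(a)\le e^{-a/\sqrt{2\pi}}. \tag{2}
$$

### 3.2 Blocked Gibbs sampler kernels

Let $\pi=N(\mu,\Sigma)$ on $\mathbb R^d$, with $K\ge2$ blocks and precision $Q=\Sigma^{-1}$. Let $\Delta=\operatorname{diag}(Q_{11},\dots,Q_{KK})$ and $\bar Q=\Delta^{-1/2}Q\Delta^{-1/2}$. A *scan* is a sequence $(k_1,\dots,k_s)$ that contains every block. Its kernel $P$ resamples these blocks in turn from their full conditionals. The forward kernel $P^{(F)}$ has scan $(1,\dots,K)$, and the forward-backward kernel $P^{(FB)}$ has scan $(1,\dots,K,\dots,1)$.

Let $\Pi_k$ be the $Q$-orthogonal projection onto the vectors supported on block $k$. Updating block $k$ in two chains with common random numbers multiplies their difference by $I-\Pi_k$. With $B=(I-\Pi_{k_s})\cdots(I-\Pi_{k_1})$, one has (Roberts and Sahu, 1997)

$$P^t(x,\cdot)=N\big(\mu+B^t(x-\mu),\ \Sigma-B^t\Sigma(B^t)^\top\big).$$

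We set

$$\gamma=\|B\|_Q,\qquad g=-\log\gamma .$$

A vector whose norm is preserved by $B$ is $Q$-orthogonal to every block, so $\gamma<1$. We exclude the trivial case $\gamma=0$.

As in CPZ, a scan is *reversible* if it is a palindrome. Then $B$ is self-adjoint and nonnegative for the $Q$ inner product, so $\gamma=\rho(B)$. The relaxation time $T_{rel}=1/(1-\rho(B))$ then satisfies $T_{rel}-1\le1/g\le T_{rel}$. For the forward scan, $\gamma^2$ is the spectral radius associated with $P^{(FB)}$.

### 3.3 The optimal meeting time

Fix starting points $X^0=x\neq y=Y^0$, and write

$$\delta=x-y,\qquad \delta_t=B^t\delta,\qquad R=\|\delta\|_Q .$$

A *coupling* is any joint construction, Markovian or not, of two $P$-chains started at $x$ and $y$ that stay together after $T=\min\{t:X^t=Y^t\}$. Let $T^*\ge1$ be an integer random variable with

$$\Pr(T^*>t)=\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}.$$

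The coupling inequality says that $T^*\preceq T$ for every coupling. The optimal couplings cited in Section 2.2 attain equality.

### 3.4 Coupling strategies

The *reflection coupling* of $N(m,GG^\top)$ and $N(m',GG^\top)$, with $G$ invertible, is defined as follows. Let $z=G^{-1}(m-m')$, and draw $\xi\sim N(0,I)$ and $U\sim U(0,1)$. Set

$$
\xi'=\begin{cases}\xi+z&\text{if }U\le\exp(-z^\top\xi-\|z\|^2/2),\\ \xi-2(z^\top\xi)z/\|z\|^2&\text{otherwise,}\end{cases} \tag{3}
$$

and return $(m+G\xi,\ m'+G\xi')$. This coupling is maximal. Its law does not depend on the choice of the factor $G$, and it commutes with invertible affine maps.

A coupling of two BGS chains is *blockwise* if, at each single block update and given the joint past, each chain draws from its own full conditional. We consider three strategies.

- The **two-step coupling** of CPZ is blockwise and has a threshold $\varepsilon$. If $\|X^t-Y^t\|>\varepsilon$, the next iteration uses common random numbers. Otherwise its updates use reflection couplings until one fails, and common random numbers afterwards. (Their pseudocode lists this branch in the order $1,\dots,K$. We let it follow the scan, as is needed for the marginal kernel to be $P$.)
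- The **one-step blockwise coupling** uses the reflection coupling at every block update.
- The **joint coupling** uses, at every iteration, the reflection coupling of $P(X^t,\cdot)$ and $P(Y^t,\cdot)$.

For the forward scan, the joint coupling can be run without forming the covariance of $P(x,\cdot)$.

> **Algorithm 1: joint coupling of one forward sweep**
>
> *Input:* states $x,y$ and factors $F_k$ with $F_kF_k^\top=Q_{kk}^{-1}$.
>
> 1. For $k=1,\dots,K$, compute $z_k=-F_k^\top\sum_{j>k}Q_{kj}(x_j-y_j)$.
> 2. Draw $(\xi,\xi')$ as in (3), with $z=(z_1,\dots,z_K)$.
> 3. Run one sweep from $x$ and one from $y$. At block $k$, add $F_k\xi_k$ and $F_k\xi_k'$ to the respective conditional means.

To see that this is the joint coupling, write $Q=\Delta+L+L^\top$ with $L$ strictly block lower triangular, and let $F=\operatorname{diag}(F_k)$. A sweep from $x$ solves

$$(\Delta+L)(X-\mu)=-L^\top(x-\mu)+\Delta F\xi .$$

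Hence $G=(\Delta+L)^{-1}\Delta F$, and $G^{-1}B(x-y)=-F^\top L^\top(x-y)=z$.

Any other permutation of the blocks is handled by relabelling. For $P^{(FB)}$ we apply Algorithm 1 to the forward sweep and then to the backward sweep, and call this the *split* joint coupling. Updating block $K$ twice does not change the marginal kernel. For other scans the joint coupling is well defined, but we make no claim about its cost.

## 4 Bounds for the joint coupling

### 4.1 Bound for general and reversible chains

**Theorem 1.** *Let $P$ be a Gaussian BGS kernel with any scan, and let $T$ be the meeting time of the joint coupling.*

*(a) For all $t\ge1$,*

$$
\Pr(T>t)\le\psi\Big(\frac{R\gamma^t}{\sqrt{1-\gamma^{2t}}}\Big),\qquad\qquad \mathbb E[T]\le1+\frac{\log(4+R^2)}{-2\log\gamma}. \tag{4}
$$

*Moreover,*

$$
T^*\preceq T\preceq T^*+\Big\lceil\frac{\log2}{-2\log\gamma}\Big\rceil. \tag{5}
$$

*(b) If the scan is reversible, then $\gamma=\rho(B)$ and*

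$$
T\preceq2T^*-1. \tag{6}
$$

*If in addition $B\delta=\rho(B)\delta$, then $T$ has the law of $T^*$, the tail bound in (4) is an equality, and every coupling has expected meeting time at least*

$$
\frac{\log(1+R^2/4)}{-2\log\rho(B)}. \tag{7}
$$

*(c) Statements (a) and (b) also hold for the split joint coupling of $P^{(FB)}$, with $2T^*$ on the right of (6).*

Compared with (1), the bound (4) involves neither $K$ nor $\kappa(\Sigma)$, and needs no threshold and no reversibility. It is invariant under linear changes of variables within blocks, as the sampler is. The tails are exponential.

For reversible scans, (4) cannot be improved by any coupling. Over starting points at distance $R$, the joint coupling minimizes the worst-case value of $\Pr(T>t)$ for all $t$ simultaneously. The bounds (4) and (7) on the mean differ by only $1+(\log2)/g$.

The comparisons (5) and (6) go beyond the worst case. If $\delta$ lies mostly in rapidly decaying directions, $T^*$ can be much smaller than $T_{rel}$, and (6) shows that $T$ is then small too. The factor 2 is sharp for this coupling (Remark 1 in the appendix).

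The proof rests on two lemmas. The first says that a reflection changes the length of the difference between the chains, but not its direction.

**Lemma 1.** *Let $(X,Y)$ be the reflection coupling of $N(m,S)$ and $N(m',S)$, and let $\alpha=\|S^{-1/2}(m-m')\|>0$. Then $X-Y=(\zeta/\alpha)(m-m')$, where $\zeta$ is distributed as the position at time 4 of a standard Brownian motion started at $\alpha$ and absorbed at 0. In particular $\Pr(\zeta>0)=\psi(\alpha)$ and $\mathbb E[\zeta]=\alpha$. On $(0,\infty)$, $\zeta$ has density $\varphi(u-\alpha)-\varphi(u+\alpha)$, where $\varphi$ is the $N(0,4)$ density.*

**Lemma 2.** *Let $C_1,C_2,\dots$ be matrices of compatible sizes with $\|C_j\|\le\sigma<1$. Consider two copies of*

$$W^j=C_jW^{j-1}+(I-C_jC_j^\top)^{1/2}\xi_j,\qquad \xi_j\sim N(0,I)\text{ independent},$$

*with initial difference $d_0$, coupled by reflection at each step. Put $\Phi_j=C_j\cdots C_1$ and $d_j=\Phi_jd_0$, and define, with $1/0=\infty$,*

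$$a_j^2=d_j^\top(I-\Phi_j\Phi_j^\top)^{-1}d_j,\qquad c_j^2=d_j^\top(I-C_jC_j^\top)^{-1}d_j,\qquad b_j^{-2}=\sum_{i=1}^jc_i^{-2}.$$

*Then for every $j\ge1$ the following hold.*

*(i) The copies differ at step $j$ with probability $\psi(b_j)$, and their laws are at total variation distance $\psi(a_j)$.*

*(ii) $b_j^2\le\|d_0\|^2\sigma^{2j}/(1-\sigma^{2j})$.*

*(iii) $b_{j+m}\le a_j$ for every integer $m$ with $\sigma^{-2m}\ge2$.*

*(iv) If the sequence is $C,C^\top,C,C^\top,\dots$, then $b_{2j-1}\le a_j$. If moreover $C^\top Cd_0=\sigma^2d_0$, then $a_j=b_j$ and (ii) is an equality.*

### 4.2 Connection to relaxation times

**Corollary 1.** *For a reversible scan, the joint coupling satisfies*

$$\mathbb E[T]\le1+T_{rel}\log(2+R),\qquad \mathbb E[T]\le\mathbb E[T^*]+1+0.35\,T_{rel}.$$

*Conversely, if $X^0$ and $Y^0$ are independent draws from $\pi$, then every coupling satisfies $\mathbb E[T]\ge T_{rel}/3$.*

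The last statement is the lower bound suggested in Section 4 of CPZ, for their initialization with $\pi_0=\pi$.

### 4.3 Bound for non-reversible chains

For a non-reversible scan, $1/g$ reflects a single sweep and need not describe convergence over many sweeps. We therefore use the non-asymptotic relaxation time (cf. Eberle and Lörler, 2024)

$$t_{rel}=\min\{t\ge1:\|B^t\|_Q\le e^{-1}\},$$

which equals $\lceil1/g\rceil$ in the reversible case. Let $\ell$ be the operator norm of the strictly block lower triangular part of $\bar Q$.

**Theorem 2.** *Let $P=P^{(F)}$, coupled by Algorithm 1. From every pair of starting points,*

$$
T\preceq\lceil2+4\ell^2\rceil\,T^*\le2K^2\,T^*\qquad\text{and}\qquad T\preceq T^*+(3+\log K)\,t_{rel}. \tag{8}
$$

*Moreover,*

$$\mathbb E[T]\le t_{rel}\big(4+\log K+\log(2+R)\big).$$

*Conversely, there are starting points with $R=1$ from which every coupling satisfies $\mathbb E[T]\ge t_{rel}/7$.*

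Thus, for a fixed number of blocks, Algorithm 1 is optimal up to a constant that depends neither on the dimension, nor on the target, nor on the starting points. The spectral argument behind (6) is not available here, and the proof uses instead an energy estimate for the Gauss–Seidel recursion with a forcing term. We do not know the best dependence on $K$ in (8).

## 5 Bounds for blockwise couplings

### 5.1 Two-step couplings

We now improve (1) without changing the algorithm. Let $\nu$ be the least integer such that $k_1,\dots,k_{\nu+1}$ contain all blocks, so that $\nu=K-1$ for $P^{(F)}$ and $P^{(FB)}$. Define

$$p=\nu\varepsilon\sqrt{\frac{\lambda_{\max}(Q)}{2\pi}},\qquad r=\varepsilon\sqrt{\lambda_{\min}(Q)},\qquad w=2+\frac{\log(4/r)}{g}.$$

Let $t_1=\min\{t\ge0:\|\delta_t\|\le\varepsilon\}$. With $\log_+=\max(\log,0)$, we have $t_1\le\lceil\log_+(R/r)/g\rceil$.

**Theorem 3.** *For any scan, if $p\le1/2$, the two-step coupling satisfies $T\ge t_1$ and*

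$$\mathbb E[T]\le t_1+1+\frac{p}{1-p}\,w,\qquad \Pr(T>t_1+1+t)\le4\,p^{\,t/(2w)}\quad(t\ge0).$$

*In particular, if $\nu=K-1$ and $\varepsilon$ is chosen so that $p=1/3$, then*

$$
\mathbb E[T]\le3+\frac{1+\log_+R+\frac32\log K+\frac34\log\kappa(\Sigma)}{-\log\gamma}. \tag{9}
$$

For $P^{(F)}$ and $P^{(FB)}$, the assumption $p\le1/2$ is implied by the condition $\varepsilon\le\sqrt{\pi/2}\big/\big(K\max(1,\rho(\bar Q))\sqrt{\rho(\Delta)}\big)$ of CPZ, because $\lambda_{\max}(Q)\le\rho(\bar Q)\rho(\Delta)$. Theorem 3 therefore drops reversibility and removes the factor $1/\log t$ from their tail exponent. The bound (9) has smaller coefficients than (1), with the initial distance measured in the scale-free norm $\|\cdot\|_Q$.

### 5.2 One-step couplings and lower bounds

With two blocks, no threshold is needed.

**Theorem 4.** *Let $K=2$ and $P=P^{(F)}$. The one-step blockwise coupling satisfies*

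$$T\preceq2T^*-1,\qquad \mathbb E[T]\le\frac32+\frac{\log(4+R^2)}{-2\log\rho(B)}.$$

With many blocks the situation is different. For $\beta\in(0,1)$ and a symmetric orthogonal $n\times n$ matrix $H$, let

$$
Q=\begin{pmatrix}I&-\beta H\\-\beta H&I\end{pmatrix}, \tag{10}
$$

with $K=2n$ scalar blocks and the forward scan. For every $n$ and $H$ we have $\rho(B)=\beta^2$, $\gamma=\beta$ and $\kappa(\Sigma)=(1+\beta)/(1-\beta)$.

**Theorem 5.** *Consider the target (10).*

*(a) Let $H=I$ and $\delta=(0,n^{-1/2}\mathbf 1)$, so that $R=1$. Every blockwise coupling satisfies*

$$\Pr(T\le t)\le\exp\Big(-\beta^{2t-1}\sqrt{n(1-\beta^2)/(2\pi)}\Big),\qquad t\ge1.$$

*Hence $\mathbb E[T]\ge(1-o(1))\,\dfrac{\log K}{-2\log\rho(B)}$ as $n\to\infty$.*

*(b) Let $n$ be a power of 2, let $H$ be the symmetric Hadamard matrix with entries $\pm n^{-1/2}$, and let $\delta=(0,\sqrt n\,e_1)$. There is $c=c(\beta)>0$ such that the one-step blockwise coupling satisfies $\Pr(T\le t)\le4te^{-cn}$ for all $t\ge1$.*

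In case (a), the joint coupling has bounded mean meeting time by (4). So the $\log K$ term in (1) and (9) is the price of coupling block by block, and no choice of metric, threshold or contractive coupling removes it.

In case (b), the joint coupling meets in $O(\log n)$ iterations on average, while the one-step blockwise coupling needs exponentially many. Thus no bound of the form (1) holds for the latter in general. Its behaviour for fixed $K\ge3$ remains open.

## 6 Application to Gaussian crossed effect models

Consider $N$ observations $y_n\sim N(\mu_0+\sum_{k=1}^Ka_{k,i_k[n]},\tau_0^{-1})$, with independent effects $a_{k,i}\sim N(0,\tau_k^{-1})$, a flat prior on $\mu_0$ and fixed precisions. The collapsed sampler of Papaspiliopoulos et al. (2020) is the forward BGS for the posterior of the effects, with $\mu_0$ integrated out.

Each $Q_{kk}$ is a diagonal matrix minus a rank-one matrix, and each $Q_{kj}$ is a matrix of counts minus a rank-one matrix, up to scaling. So Algorithm 1 costs $O(KN+d)$ per iteration. Theorems 2 and 4 give the following.

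**Corollary 2.** *For every design, Algorithm 1 applied to the collapsed sampler satisfies $T\preceq2K^2T^*$. For $K=2$, the one-step blockwise coupling satisfies $T\preceq2T^*-1$ and*

$$\mathbb E[T]\le\frac32+\frac{\log(2+R)}{1-\rho(B)}.$$

For the random balanced designs in Section 5.2 of CPZ, $1/(1-\rho(B))$ stays bounded with probability tending to one. The factor $\log(32\|X^0-Y^0\|\kappa(\Sigma)^6)$ in their Corollary 2 is here replaced by $\log(2+R)$.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In (3) we have $\|z\|=\alpha$ and $X-Y=G(z+\xi-\xi')$. Let $u=\alpha+2z^\top\xi/\alpha$, so that $u\sim N(\alpha,4)$.

On acceptance, $X=Y$ and we set $\zeta=0$. On rejection, $z+\xi-\xi'=uz/\alpha$ and we set $\zeta=u$. Given $u$, rejection has probability $\max(0,1-e^{-\alpha u/2})$. So $\zeta\ge0$, and its density on $(0,\infty)$ is

$$\varphi(u-\alpha)(1-e^{-\alpha u/2})=\varphi(u-\alpha)-\varphi(u+\alpha).$$

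By the reflection principle, this is the density at time 4 of the absorbed Brownian motion. That process is a martingale, and it survives to time 4 with probability $\psi(\alpha)$. ∎

*Proof of Lemma 2.* (i) By induction, $W^j$ is Gaussian with covariance $I-\Phi_j\Phi_j^\top$, and the two means differ by $d_j$. This gives the total variation distance.

If $d_i=0$ for some $i\le j$, then $b_j=0$ and, by the argument below, the copies agree from step $i$ on. Otherwise, we show by induction that the difference at step $j$ is $\theta_jd_j$ for a scalar $\theta_j\ge0$, with $\theta_0=1$. Given $\theta_{j-1}$, the conditional means differ by $\theta_{j-1}d_j$, so Lemma 1 applies with $\alpha=\theta_{j-1}c_j$ and gives $\theta_j=\zeta/c_j$.

By Brownian scaling, $\theta_j$ is the position at time $4/c_j^2$ of an absorbed Brownian motion started at $\theta_{j-1}$. By the Markov property, it is distributed as the position at time $4/b_j^2$ of one started at 1. Hence $\Pr(\theta_j>0)=\Pr(2|Z|<b_j)=\psi(b_j)$.

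(ii) We have

$$c_i^2\le\frac{\|d_i\|^2}{1-\sigma^2}\le\frac{\sigma^{2i}\|d_0\|^2}{1-\sigma^2},\qquad \sum_{i=1}^j(1-\sigma^2)\sigma^{-2i}=\sigma^{-2j}-1 .$$

(iii) Since $\|d_j\|\le a_j$, we have $c_{j+i}^2\le\sigma^{2i}a_j^2/(1-\sigma^2)$ for $i\ge0$. Therefore

$$b_{j+m}^{-2}\ge a_j^{-2}\sum_{i=0}^m(1-\sigma^2)\sigma^{-2i}=a_j^{-2}(\sigma^{-2m}-\sigma^2)\ge a_j^{-2}.$$

(iv) Here $\Phi_j^\top\Phi_j=(C^\top C)^j$ and $C_jC_j^\top\Phi_j=\Phi_jC^\top C$. Let $\omega_i$ be the coordinates of $d_0$ in an orthonormal eigenbasis of $C^\top C$, with eigenvalues $\sigma_i^2$. Then

$$
a_j^2=\sum_i\frac{\omega_i^2\sigma_i^{2j}}{1-\sigma_i^{2j}},\qquad c_j^2=\sum_i\frac{\omega_i^2\sigma_i^{2j}}{1-\sigma_i^{2}}. \tag{11}
$$

Thus $c_j$ is nonincreasing in $j$. Since $1-\sigma_i^{2j}\le j(1-\sigma_i^2)$, we also have $c_j^2\le ja_j^2$. Hence

$$b_{2j-1}^{-2}\ge\sum_{i=j}^{2j-1}c_i^{-2}\ge j\,c_j^{-2}\ge a_j^{-2}.$$

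The equality case follows from (11) and the sum computed in (ii). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We use two elementary facts. First, suppose that $\Pr(T>t)=\psi(b_t)$ and $\Pr(T^*>t)=\psi(a_t)$ for $t\ge1$. Both sequences are then nonincreasing, so $T$ and $T^*$ have the laws of $\min\{t\ge1:b_t\le2|Z|\}$ and $\min\{t\ge1:a_t\le2|Z|\}$. Using the same $Z$ for both gives

$$
b_{f(t)}\le a_t\ \text{ for all }t\ge1\quad\Longrightarrow\quad T\preceq f(T^*). \tag{12}
$$

Second, let $\Theta=\frac12\log\big(1+R^2/(4Z^2)\big)$. For $t>0$, the inequality $R\gamma^t/\sqrt{1-\gamma^{2t}}\le2|Z|$ is equivalent to $t\ge\Theta/g$. Moreover,

$$
\tfrac12\log(1+R^2/4)\le\mathbb E[\Theta]\le\tfrac12\log(4+R^2). \tag{13}
$$

The lower bound is Jensen's inequality for a convex function of $Z^2$. For the upper bound, write $2\Theta=\log(Z^2+R^2/4)-\log Z^2$. Apply Jensen's inequality to the first term, and use $-\mathbb E[\log Z^2]=1.27\ldots<\log4$.

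*Proof of Theorem 1.* After the change of variables $x\mapsto Q^{1/2}(x-\mu)$, the joint coupling is that of Lemma 2, with $C_j=Q^{1/2}BQ^{-1/2}$, $\sigma=\gamma$ and $\|d_0\|=R$.

(a) Parts (i) and (ii) of Lemma 2 give the tail bound in (4). This means $T\preceq\lceil\Theta/g\rceil$, and (13) bounds the mean. Part (iii) and (12) give (5).

(b) Now $C_j$ is symmetric, so part (iv) and (12) give (6). If $B\delta=\rho(B)\delta$, the equality case of (iv) shows that $T$ and $T^*$ both have the law of $\lceil\Theta/g\rceil$. Then (7) follows from (13).

(c) Let $C$ be the transformed matrix of the forward sweep. It is a product of orthogonal projections, so the backward sweep has matrix $C^\top$. Lemma 2 applies to the sequence $C,C^\top,\dots$, with $C^\top C=Q^{1/2}BQ^{-1/2}$ and $\sigma^2=\gamma$. Iteration $t$ corresponds to step $2t$, so $\Pr(T>t)=\psi(b_{2t})$ and $\Pr(T^*>t)=\psi(a_{2t})$.

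Part (ii) gives (4). Part (iii) gives $b_{2t+2m}\le a_{2t}$ whenever $\gamma^{-2m}\ge2$, which is (5). Part (iv) gives $b_{4t}\le a_{2t}$ and the equality case. ∎

**Remark 1 (Sharpness of (6)).** Fix $t\ge2$. Take two independent bivariate Gaussians with squared correlations $\lambda_1$ and $\lambda_2$. Put their first coordinates in block 1 and their second coordinates in block 2, and use the scan $(1,2,1)$. The nonzero eigenvalues of $B$ are $\lambda_1$ and $\lambda_2$, so (11) holds with $\sigma_i=\lambda_i$.

Choose $\lambda_1=h^2$, $\omega_1=h^{1-2t}$, $\lambda_2=1-h$ and $\omega_2^2=1-\lambda_2^2$. As $h\to0$, we have $c_j\to\infty$ for $j<t$ and $c_j\to1$ for $j\ge t$. Hence $b_{2t-2}^2\to1/(t-1)$, while $a_t^2\to1/t$. So $\Pr(T>2t-2)>\Pr(T^*>t)$ for small $h$.

*Proof of Corollary 1.* The upper bounds follow from (4), (5) and $1/g\le T_{rel}$.

For the lower bound, let $\omega_1$ be the coordinate of $Q^{1/2}\delta$ along a leading eigenvector of $Q^{1/2}BQ^{-1/2}$. Then $\omega_1\sim N(0,2)$. By (11), $a_t^2\ge\omega_1^2\gamma^{2t}/(1-\gamma^{2t})$. Taking $Z$ independent of $\omega_1$, we get

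$$\mathbb E[T^*]\ge\frac1{2g}\,\mathbb E\log\Big(1+\frac{\omega_1^2}{4Z^2}\Big)=\frac{\log(1+2^{-1/2})}{g}\ge0.53\,(T_{rel}-1).$$

The equality uses $\mathbb E\log(1+u^2V^2)=2\log(1+u)$ for a standard Cauchy variable $V$ and $u>0$. Finally, $T\ge1$ almost surely, and $\max\{1,0.53(T_{rel}-1)\}\ge T_{rel}/3$. ∎

### A.3 Proof of Theorem 2

The proof relies on Lemma 3, which is stated and proved after it.

The change of variables $x\mapsto\Delta^{1/2}(x-\mu)$ leaves $T$, $T^*$, $R$ and $t_{rel}$ unchanged. So in this section we assume $\mu=0$ and $Q=I+L+L^\top$, with $\|L\|=\ell$. With $M=I+L$, a sweep is

$$MX^j=-L^\top X^{j-1}+\xi_j,\qquad\text{so that}\qquad B=-M^{-1}L^\top.$$

Let $a_j,b_j,c_j$ be as in the proof of Theorem 1(a). Since $M^{-1}$ is a factor of the one-step covariance,

$$
c_j=\|M\delta_j\|=\|L^\top\delta_{j-1}\|\le\ell\,\|\delta_{j-1}\|. \tag{14}
$$

Positive definiteness gives $\|Q_{ki}\|\le1$ for all $k,i$. By Cauchy–Schwarz, $\|L^\top v\|^2\le\sum_k(K-k)\|v\|^2$. Thus $\ell^2\le K(K-1)/2$, and $\lceil2+4\ell^2\rceil\le2K^2$.

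*Proof of Theorem 2.* Fix $t\ge1$. We may assume $a_t>0$, since otherwise $b_t=0$.

*Multiplicative bound.* Let $n=\lceil2+4\ell^2\rceil t$. By (14) and Lemma 3(i),

$$\sum_{j=t+1}^nc_j^2\le4\ell^2nt\,a_t^2 .$$

By Cauchy–Schwarz and $(n-t)^2\ge n(n-2t)\ge4\ell^2nt$,

$$b_n^{-2}\ge\sum_{j=t+1}^nc_j^{-2}\ge\frac{(n-t)^2}{4\ell^2nt\,a_t^2}\ge a_t^{-2}.$$

The first bound in (8) follows from (12).

*Additive bound.* Let $i=\lceil\log K+0.12\rceil$. Consider the $t_{rel}$ indices $j$ with $t+it_{rel}<j\le t+(i+1)t_{rel}$. For each of them, $\|\delta_{j-1}\|_Q\le e^{-i}\|\delta_t\|_Q\le e^{-i}a_t$. So (14) and Lemma 3(ii) give

$$c_j^2\le2.51\,\ell^2t_{rel}\,e^{-2i}a_t^2\le1.26\,K^2e^{-2i}\,t_{rel}\,a_t^2\le t_{rel}\,a_t^2 .$$

Summing $c_j^{-2}$ over these indices yields $b_{t+(i+1)t_{rel}}\le a_t$. Since $i+1\le3+\log K$, the second bound in (8) follows from (12).

*Bounds on the mean.* For every integer $i\ge1$ we have $\|B^{it_{rel}}\|_Q\le e^{-i}$, and so $a_{it_{rel}}^2\le R^2e^{-2i}/(1-e^{-2i})$. Hence $T^*\preceq t_{rel}\lceil\Theta\rceil$. By (13), $\mathbb E[T^*]\le t_{rel}(1+\log(2+R))$, and (8) gives the upper bound.

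Finally, choose $\delta$ with $R=1$ and $\|B^{t_{rel}-1}\delta\|_Q>e^{-1}$. Then $\Pr(T^*>t)\ge\psi(e^{-1})=0.1459\ldots>1/7$ for all $0\le t<t_{rel}$. ∎

**Lemma 3.** *In the above coordinates:*

*(i) $\sum_{j=t}^n\|\delta_j\|^2\le4nt\,a_t^2$ for all $n\ge t\ge1$;*

*(ii) $\|v\|^2\le2.51\,t_{rel}\|v\|_Q^2$ for all $v\in\mathbb R^d$.*

*Proof.* Suppose that $Mh_j=-L^\top h_{j-1}+f_j$ for $j\ge1$, and set $v_j=h_j-h_{j-1}$. Then $Mv_j+Qh_{j-1}=f_j$. Taking the inner product with $2v_j$ and using $M+M^\top=I+Q$ gives

$$
\|v_j\|^2+\|h_j\|_Q^2-\|h_{j-1}\|_Q^2=2f_j^\top v_j. \tag{15}
$$

For $f_j=0$ this is the classical energy identity of the Gauss–Seidel method (Ostrowski, 1954).

(i) The covariance of $P^t(x,\cdot)$ is $S_t=\sum_{j=1}^tB^{t-j}M^{-1}(B^{t-j}M^{-1})^\top$, and $a_t^2=\delta_t^\top S_t^{-1}\delta_t$. Introduce the usual minimum-energy control

$$u_j=(B^{t-j}M^{-1})^\top S_t^{-1}\delta_t\quad(j\le t),\qquad u_j=0\quad(j>t).$$

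It satisfies

$$\sum_{j=1}^tB^{t-j}M^{-1}u_j=\delta_t,\qquad\sum_j\|u_j\|^2=a_t^2 .$$

Apply (15) with $h_0=0$ and the cumulative forcing $f_j=u_1+\dots+u_j$. By Cauchy–Schwarz, $\|f_j\|^2\le ta_t^2$ for all $j$.

Subtracting consecutive equations for $h_j$ gives $v_j=Bv_{j-1}+M^{-1}u_j$, with $v_0=0$. Hence $v_t=\delta_t$, and so $v_j=\delta_j$ for all $j\ge t$.

Summing (15) over $j\le n$ gives $\sum_{j\le n}\|v_j\|^2\le2\sum_{j\le n}f_j^\top v_j$. By Cauchy–Schwarz again,

$$\sum_{j\le n}\|v_j\|^2\le4\sum_{j\le n}\|f_j\|^2\le4nt\,a_t^2 .$$

(ii) Take $f_j=0$ and $h_0=v$, so that $h_j=B^jv\to0$. By (15), for each $i\ge0$,

$$\sum_{j=it_{rel}+1}^{(i+1)t_{rel}}\|v_j\|^2\le\|h_{it_{rel}}\|_Q^2\le e^{-2i}\|v\|_Q^2 .$$

Therefore $\|v\|\le\sum_j\|v_j\|\le\sqrt{t_{rel}}\,\|v\|_Q/(1-e^{-1})$, and $(1-e^{-1})^{-2}<2.51$. ∎

### A.4 Proof of Theorem 3

Before time $t_1$ the difference equals $\delta_t$ and has norm greater than $\varepsilon$, so $T\ge t_1$. Let $\eta=\varepsilon\sqrt{\lambda_{\max}(Q)}$. Then $r\le\eta=p\sqrt{2\pi}/\nu\le\sqrt{\pi/2}$.

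*One attempt.* Consider an iteration that starts from a difference $D$ with $\|D\|\le\varepsilon$. Let $D^{(i)}$ be $D$ with blocks $k_1,\dots,k_i$ set to zero. Then $\|D^{(i)}\|_Q\le\eta$ for all $i$, and $D^{(i)}=0$ for $i>\nu$.

If the first $i-1$ reflection couplings succeed, the standardized distance between the conditional means at update $i$ is

$$\alpha_i=\|Q_{k_ik_i}^{-1/2}(QD^{(i)})_{k_i}\|=\|\Pi_{k_i}D^{(i)}\|_Q\le\eta .$$

In particular $\alpha_i=0$ for $i>\nu$. Let $A$ be the event that some coupling fails, and let $q=\Pr(A)$. By (2), $q\le\nu\eta/\sqrt{2\pi}=p$.

Suppose that the first failure occurs at update $i$. By Lemma 1, the difference becomes $D^{(i)}$ plus a vector in block $k_i$ of $Q$-norm $\zeta$, and

$$\mathbb E[\zeta\mathbf 1_A]\le\sum_i\alpha_i\le p\sqrt{2\pi}.$$

The remaining updates apply $Q$-orthogonal projections, so the iteration ends with a difference of $Q$-norm at most $\eta+\zeta$. Put $S=(\eta+\zeta)/4$. Since $\sqrt{\pi/2}+\sqrt{2\pi}<4$, we have $\mathbb E[S\mathbf 1_A]\le p$.

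*Time between attempts.* A difference of $Q$-norm at most $r$ has Euclidean norm at most $\varepsilon$. So on $A$, the time $\Lambda$ from this attempt to the next satisfies

$$\Lambda\le1+\Big\lceil\frac{\log((\eta+\zeta)/r)}{g}\Big\rceil\le w+\frac{\log S}{g}.$$

As $4/r>e$, we have $w\ge1/g$. Using $\log S\le S-1$,

$$
\mathbb E[\Lambda\mathbf 1_A]\le qw+(p-q)/g\le pw. \tag{16}
$$

Let $\theta=\log(1/p)/(2w)$. Since $1/p\le4/r$, we have $\theta\le g$. Hölder's inequality then gives

$$
\mathbb E[e^{\theta\Lambda}\mathbf 1_A]\le e^{\theta w}\,\mathbb E[S^{\theta/g}\mathbf 1_A]\le e^{\theta w}q^{1-\theta/g}p^{\theta/g}\le\sqrt p. \tag{17}
$$

*Conclusion.* The bounds $q\le p$, (16) and (17) are uniform in $D$, so they hold conditionally at each attempt. If $J$ is the number of failed attempts, then $T\le t_1+1+\Lambda_1+\dots+\Lambda_J$. Hence

$$\mathbb E[T]\le t_1+1+\sum_{j\ge1}p^{j-1}pw,\qquad \mathbb E\big[e^{\theta(T-t_1-1)}\big]\le\sum_{j\ge0}p^{j/2}<4 .$$

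Markov's inequality gives the tail bound.

If $p=1/3$ and $\nu=K-1$, then $1/r\le1.2K\sqrt{\kappa(\Sigma)}$, and

$$\mathbb E[T]\le3+\frac{\log_+(R/r)+\frac12\log(4/r)}{g}.$$

This implies (9), because $\log2+\frac32\log1.2<1$. ∎

### A.5 Proof of Theorem 4

Normalize so that $\mu=0$, $\Delta=I$ and $Q_{12}=-A$. The two updates are $X_1\leftarrow AX_2+\xi$ and $X_2\leftarrow A^\top X_1+\xi$, and $\rho(B)=\|A\|^2$. Define

$$W^{2t-1}=(I-AA^\top)^{1/2}X_1^t,\qquad W^{2t}=(I-A^\top A)^{1/2}X_2^t .$$

Since $(I-AA^\top)^{1/2}A=A(I-A^\top A)^{1/2}$, and likewise with $A^\top$ in place of $A$, this is the process of Lemma 2 for the sequence $A,A^\top,\dots$. Here $\sigma^2=\rho(B)$. Also, $\|d_0\|$ is the minimum of $\|\delta\|_Q$ over the first block of $\delta$, so $\|d_0\|\le R$.

The second block is drawn from the same conditional law in both chains when the first blocks agree. So $X^t=Y^t$ exactly when $X_1^t=Y_1^t$, and the total variation distance at iteration $t$ is that of the first blocks. Therefore

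$$\Pr(T>t)=\psi(b_{2t-1}),\qquad\Pr(T^*>t)=\psi(a_{2t-1}).$$

Lemma 2(iv) gives $b_{2(2t-1)-1}\le a_{2t-1}$, so $T\preceq2T^*-1$ by (12). Lemma 2(ii) gives $T\preceq\lceil\frac12+\Theta/(-\log\rho(B))\rceil$, and (13) bounds the mean. ∎

### A.6 Proof of Theorem 5

*Part (a).* The target is a product over the $n$ pairs of coordinates $(i,n+i)$. Fix $t$. After $j\le2nt$ scalar updates, consider the two laws of pair $i$ at the end of iteration $t$, obtained by running the sampler from the current value of that pair in each chain. Let $v_i(j)$ be one minus their total variation distance.

Suppose that update $j+1$ acts on pair $i$. Because the coupling is blockwise, each law at time $j$ is the conditional expectation, given the joint past $\mathcal F_j$, of the corresponding law at time $j+1$. Convexity of total variation gives $\mathbb E[v_i(j+1)\mid\mathcal F_j]\le v_i(j)$. The other $v_{i'}$ do not change.

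Thus $\prod_iv_i(j)$ is a supermartingale, and its final value is $\mathbf 1\{X^t=Y^t\}$. So $\Pr(T\le t)\le\prod_iv_i(0)$.

After $t$ iterations, coordinate $i\le n$ has the same variance in both chains, at most $1/(1-\beta^2)$, and its means differ by $\beta^{2t-1}n^{-1/2}$. By (2),

$$v_i(0)\le\exp\Big(-\beta^{2t-1}\sqrt{(1-\beta^2)/(2\pi n)}\Big),$$

and the bound follows. For any fixed $u\in(0,1)$, it tends to zero at $t=\lfloor u\log n/(-4\log\beta)\rfloor$, which gives the statement about the mean.

*Part (b).* We use two standard facts.

- A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).
- If a probability density on a convex set has the form $e^{-V}$ with $\nabla^2V\ge I/4$, and $f$ is $l$-Lipschitz, then $\Pr(f\le\mathbb Ef-u)\le\exp(-u^2/(8l^2))$ for $u\ge0$. This follows from the logarithmic Sobolev inequality for such densities (Bobkov and Ledoux, 2000).

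The sampler alternates between the two halves of the vector. Let $D^{(j)}\in\mathbb R^n$ be the difference on the half updated in the $j$-th half-sweep, with $D^{(0)}=\sqrt n\,e_1$. Let $z^{(j)}=\beta HD^{(j-1)}$.

Given the past, the coordinates of $D^{(j)}$ are independent, and $D_i^{(j)}=\operatorname{sign}(z_i^{(j)})\zeta_i$, with $\zeta_i$ as in Lemma 1 for $\alpha=|z_i^{(j)}|$. When $z_i^{(j)}=0$ we have $D_i^{(j)}=0$. Define

$$N_j=\#\{i:D_i^{(j)}\ne0\},\qquad\Psi_j=\sum_i\psi(|z_i^{(j)}|),\qquad\eta=(\beta/300)^2 .$$

Initially, $\Psi_1=n\psi(\beta)\ge2\eta n$ by (2).

*Step 1.* Given the past, $N_j$ is a sum of independent indicators with mean $\Psi_j$. If $\Psi_j\ge2\eta n$, Chernoff's bound shows that $N_j<\eta n$ has probability at most $e^{-\eta n/4}$.

*Step 2.* Condition further on the support $S$ of $D^{(j)}$, and suppose that $|S|\ge\eta n$. The variables $\zeta_i$, $i\in S$, remain independent, with densities

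$$\frac{\varphi(u-\alpha)-\varphi(u+\alpha)}{\psi(\alpha)}\ \propto\ e^{-u^2/8}\sinh(\alpha u/4),\qquad u>0,$$

where $\alpha=|z_i^{(j)}|$. Since $\log\sinh$ is concave, their joint density satisfies $\nabla^2V\ge I/4$.

The numerator above is at most $\min(\sup\varphi,2\alpha\sup|\varphi'|)\le0.2\min(1,\alpha)$. By (2), each density is then bounded by 1, and so has variance at least $1/12$.

Each $z_k^{(j+1)}$ has the form $\beta n^{-1/2}\sum_{i\in S}\pm\zeta_i$ with fixed signs. It is therefore log-concave, with standard deviation at least $\sigma_0=\beta\sqrt{\eta/12}$. Hence $|z_k^{(j+1)}|>\sigma_0/4$ with probability at least $1/2$, and by (2)

$$\mathbb E[\Psi_{j+1}]\ge n\cdot\tfrac12\cdot0.38\cdot\sigma_0/4\ge4\eta n .$$

The function $\psi$ is $(2\pi)^{-1/2}$-Lipschitz and $H$ is orthogonal. So $\Psi_{j+1}$ is a Lipschitz function of $(\zeta_i)_{i\in S}$ with constant $\beta\sqrt{n/(2\pi)}$. The concentration inequality with $u=2\eta n$ shows that $\Psi_{j+1}<2\eta n$ has conditional probability at most $\exp(-\pi\eta^2n/\beta^2)$.

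*Conclusion.* Let $c=\min(\eta/4,\ \pi\eta^2/\beta^2)$. A union bound over Steps 1 and 2 shows that, except with probability at most $4te^{-cn}$, we have $N_j\ge\eta n$ for all $j\le2t$. On that event $T>t$. ∎
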